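# The Horizon Dependence of PAC Learning in Linear Combinations of MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Modi, Jiang, Singh and Tewari in which each episode takes place in a convex combination of $d$ unknown MDPs, weighted by an observed context. Their bound on the number of non-$\epsilon$-optimal episodes grows as $H^4/\epsilon^5$, where $H$ is the horizon. For a single MDP, it is now known that the dependence on $H$ can be removed entirely.

We show that this fails for two base MDPs, and we determine the exact dependence. It is $\Theta(\ln H)$ for deterministic policies and $\Theta(\ln\ln H)$ for randomized policies. In both cases this factor multiplies $1/\epsilon^2$. The lower bounds need only four states and two actions, and the upper bounds are polynomial in all other parameters.

## 1 Introduction

Suppose that a clinic treats a stream of patients, each of whom responds as a blend of a few unknown patient types, and that the blend is measured at intake. Modi et al. (2018) modelled this as a contextual MDP (CMDP) whose context mixes $d$ base MDPs with $S$ states and $A$ actions. They counted *mistakes*: episodes in which the policy is more than $\epsilon$ worse than optimal for the current context. With values normalized to $[0,1]$, their KWIK_LR-Rmax algorithm makes at most about $d^2H^4SA\max\{d^2,S^2\}/\epsilon^5$ mistakes. We ask how much of the factor $H^4$ is necessary. Without contexts, none of it is (Li et al., 2021; Zhang et al., 2022).

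Our starting observation is that a context can set the time scale of an episode. Suppose one patient type resolves quickly and another slowly. A patient with weight $x$ on the first type stays in treatment for about $1/x$ steps, and so reveals the transition rates of the second type only down to about $x$. A treatment that looks useless on one time scale may be the best one on the next, and there are about $\ln H$ scales.

We turn this into lower bounds (Sections 3.1 and 4.1) and give two algorithms that match them in $H$ (Sections 3 and 4). Throughout, $\tilde O$ hides powers of $\ln(dSA/\epsilon\delta)$ and **never hides a function of $H$**.

| Policies | Lower bound on mistakes | Upper bound on mistakes |
|---|---|---|
| Deterministic | $\Omega\big(dSA\,\epsilon^{-2}\ln H\,\ln\frac1\delta\big)$ | $\tilde O\big(\mathrm{poly}(S,A)\,d^5\epsilon^{-2}\ln H\big)$ |
| Randomized | $\Omega\big(d\,\epsilon^{-2}\ln\ln H\big)$ | $\tilde O\big(\mathrm{poly}(S,A)\,d\,\epsilon^{-2}\ln\ln H\big)$ |

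Both rows are exact in $H$ and tight in $\epsilon$ up to logarithms. The second is also tight in $d$. The powers of $S$ and $A$ are large and are not optimized.

The two rates differ because of the cost of exploring. With deterministic policies, the agent must test every scale, and the tests are mistakes. A randomized policy can test with small probability while remaining $\epsilon$-optimal, so the agent pays only for the delay in detecting a change.

## 2 Contextual Linear Combination of MDPs

### 2.1 Problem setup and notation

**Definition 2.1 (Linear CMDP).** A linear CMDP consists of $d$ unknown time-homogeneous MDPs $(p_i,r_i)$ with the same states, actions and initial distribution. A context is a probability vector $c\in\mathbb R^d$. It selects the MDP $M^c$ with transitions $p^c=\sum_ic_ip_i$ and mean rewards $r^c=\sum_ic_ir_i$. Observed rewards lie in $[0,1]$.

The value of a policy is $V^\pi_M=\mathbb E\big[\frac1H\sum_{h=0}^{H-1}r(s_h,a_h)\big]$, and $V^*_M$ is the optimal value. We assume $H\ge16$. In episode $t=1,2,\dots$ the agent observes $c_t$, selects a policy $\pi_t$ and runs it in $M^{c_t}$. The episode is a mistake if $V^{\pi_t}_{M^{c_t}}<V^*_{M^{c_t}}-\epsilon$.

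Policies may depend on the history of the episode. A *randomized* policy may also toss coins, and its value averages over them.

**Definition 2.2 (PAC complexity).** $N_{\rm rand}$ is the least $N$ such that some algorithm makes at most $N$ mistakes with probability at least $1-\delta$, for every linear CMDP and every adversary choosing the contexts. $N_{\rm det}$ is the same quantity when each $\pi_t$ must be deterministic. The algorithm may select $\pi_t$ at random in both cases.

Our upper bounds allow adaptive adversaries, while our lower bounds use context sequences announced in advance.

For the upper bounds we assume a fixed initial state. This loses nothing: we can prepend a dummy state and replace $(S,H,\epsilon)$ by $(S+1,H+1,\epsilon/2)$. We also need only policies that ignore the rewards observed within the episode.

### 2.2 A common template

Both algorithms learn transition probabilities to small *relative* error. They use the parameters

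$$m=SA(S+1),\quad \alpha=\frac{\epsilon}{14SA},\quad k=\Big\lceil\log_2\frac1\alpha\Big\rceil,\quad K=324Sm,\quad \eta=\frac1{2K},$$

$$\gamma=\frac{\alpha}{10^5Sm^3k},\qquad \zeta=\frac{\gamma}{\sqrt{2m}},\qquad \nu=\frac{\gamma^2}{2HS}.$$

Only $\nu$ depends on $H$. Fix an episode and write $M=M^c$.

**Edges.** An *edge* is a pair $e=(z,o)$, where $z=(s,a)$ and $o$ is a state or the symbol $\mathsf r$. There are $m$ edges. At a visit to $z$, the edge $(z,s')$ *fires* if the next state is $s'$, and $(z,\mathsf r)$ fires with probability equal to the observed reward. We also let each edge fire spontaneously with probability $\nu$. The firing probability is then

$$q_e=c^\top\theta_e\qquad\text{for a fixed unknown }\theta_e\in[\nu,1]^d.$$

**Races.** A *race* on $e$ with clock $\lambda_e\in(0,1]$ extracts at most one bit from an episode. At each visit to $z$, until the race closes, toss a fair coin. On heads, close with $Y=1$ if $e$ fires. On tails, close with $Y=0$ with probability $\lambda_e$.

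The two outcomes have probabilities $q_e/2$ and $\lambda_e/2$ at every such visit. Summing over visits gives, for every policy and horizon,

$$\mathbb P(Y=1\mid\text{the race closes})=\frac{q_e}{q_e+\lambda_e}.\tag{1}$$

**Estimates.** The agent holds estimates $\hat q_e\in(0,1]$. We call *widths* $\Delta_e\le1$ and clocks $\lambda_e$ *valid* if

$$\Delta_e\ge\min\{1,|\ln(q_e/\hat q_e)|\},\qquad q_e+\lambda_e\ge\max\{q_e,\hat q_e\}.\tag{2}$$

An edge is *known* if $\Delta_e\le\eta$. The unknown mass at $z$ is

$$\beta(z)=\min\Big\{1,\sum_{\text{unknown }e\text{ at }z}\max\{q_e,\hat q_e\}\Big\}.$$

Any edge weights in $(0,1]$ define an MDP: normalize the weights of the edges $(z,s')$ to get transitions, and use the weight of $(z,\mathsf r)$ as the mean reward. Let $\hat M$ be the MDP defined by $\hat q$. Write $\hat p_e$ for its transition probability or mean reward on $e$, and $\hat V$ for its optimal value. For the analysis, let $M'$ be defined by the weights $q'_e=q_e$ on known edges and $q'_e=\hat q_e$ on unknown edges.

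**Alarms.** An *alarm* of rate $\kappa$ rings at step $h$ with probability $\kappa(s_h,a_h)$, using a fresh coin. If the policy does not watch it, it rings at least once with probability

$$\Psi^\pi_M(\kappa)=1-\mathbb E^\pi_M\prod_h\big(1-\kappa(s_h,a_h)\big).$$

Let $\hat\Psi(\kappa)=\max_\pi\Psi^\pi_{\hat M}(\kappa)$. We write $x\mathbf 1_z$ for the rate that equals $x$ at $z$ and $0$ elsewhere.

An *objective* is $J=b_0V+b\,\mathbb P(\text{a given alarm rings})$, with $b_0\in\{0,1\}$ and $b\in[0,1]$. Here the policy may watch the alarm. Let $\hat J$ be the optimum in $\hat M$. Its *greedy* policy is found by backward induction, with the state extended by a flag that records whether the alarm has rung. If $b_0=0$ or $b=0$, the greedy policy can ignore the flag, so it is deterministic and Markov. Let $\hat\pi$ be greedy for $J=V$.

For $e=(z,o)$, define

$$\psi_e^\pi=\Psi^\pi_{M'}(\hat p_e\mathbf 1_z),\qquad \mathcal E^\pi=108S\sum_{e\text{ known}}\Delta_e\psi^\pi_e.$$

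The next lemma replaces the usual simulation lemma. It charges each edge once, however often the edge is used. The three lemmas of this section are proved in Appendix A.

**Lemma 2.3 (Horizon-free simulation).** Assume (2). For every objective and policy, $J^\pi_{M'}\le\hat J+\mathcal E^\pi$. If $\pi$ is greedy, then also $J^\pi_{M'}\ge\hat J-\mathcal E^\pi$. When $b_0=0$, both statements also hold with $\hat J/2$ in place of $\mathcal E^\pi$.

Let $f_e(b)=\hat J-\hat V$ for the objective with $b_0=1$, bonus $b$ and alarm $\hat p_e\mathbf 1_z$. This function is continuous and nondecreasing, and $0\le f_e(b)\le b\,\hat\Psi(\hat p_e\mathbf 1_z)$.

**Lemma 2.4 (Exploitation).** Assume (2), and suppose that

- (C1) $\hat\Psi(\beta(z)\mathbf 1_z)\le\alpha$ for every $z$;
- (C2) $f_e(K\Delta_e)\le\alpha$ for every known $e$.

Then $V^*_M\le\hat V+6SA\alpha$, the policy $\hat\pi$ is $\epsilon$-optimal in $M$, and $|V^\pi_M-V^\pi_{M'}|\le5SA\alpha$ for all $\pi$.

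Call a policy *informative* if

$$\Psi^\pi_{M'}(\beta)\ge\frac{\alpha^2}2\qquad\text{or}\qquad\mathcal E^\pi\ge\frac{\alpha}{26m^2k}.$$

**Lemma 2.5 (Exploration).** Run one race per edge in every episode. Let $\Lambda$ be the sum of $\Delta_e^2\,\mathbb I[\Delta_e>\zeta]$ over all races that close. With probability at least $1-\delta/2$, at most $4\gamma^{-2}\big(\Lambda+m\ln\frac2\delta\big)$ episodes satisfy (2) and use an informative policy.

It remains to keep $\Lambda$ small and to ensure that every mistake is informative.

## 3 Race-KWIK: Deterministic Policies

Our first algorithm uses a KWIK ("knows what it knows") subroutine, which may answer $\perp$ instead of predicting (Li et al., 2008). We need one that achieves relative accuracy across $\ln(1/\nu)$ scales.

**Theorem 3.1 (KWIK bound for relative error).** For $\Delta,\delta\in(0,1)$ there is a procedure that, given $c$, returns a clock $\lambda$ and either $\perp$ or an estimate $\tilde q\in(0,1]$. After $\perp$, it may receive a label from a race with clock $\lambda$. For every $\theta\in[\nu,1]^d$, with probability at least $1-\delta$:

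1. every clock satisfies $\lambda\ge c^\top\theta$;
2. every estimate satisfies $|\ln(\tilde q/c^\top\theta)|\le\Delta$;
3. at most $d^5\Delta^{-2}\ln(1/\nu)\,\mathrm{polylog}(d/\Delta\delta)$ labels are received.

*Proof sketch.* We keep an upper bound on each $\theta_i$, halve it whenever this is safe, and start a new regression after each halving. A union bound over all these regressions would cost an extra factor $\ln\ln(1/\nu)$. However, only those started near the true scale of some coordinate need to be correct. We do not know which they are, so the regressions settle disagreements by betting against each other. The full proof is in Appendix B. ∎

Race-KWIK runs a copy of this procedure for each edge and each accuracy $\eta,\eta/2,\eta/4,\dots$, ending with the first accuracy that is at most $\zeta$. The copies share a total failure probability of $\delta/2$.

> **Algorithm 1: Race-KWIK, one episode**
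>
> 1. For each edge $e$, query its copies from coarse to fine, stopping at the first $\perp$.
>    - If the coarsest copy returns $\perp$, let $\hat q_e$ be its clock and set $\Delta_e=1$.
>    - Otherwise let $\hat q_e$ be the last estimate obtained and $\Delta_e$ its accuracy.
> 2. If (C1) fails at some $z$, play the greedy policy for the alarm $\beta(z)\mathbf 1_z$ alone.
> 3. Otherwise, if $K\Delta_e\hat\Psi(\hat p_e\mathbf 1_z)>\alpha$ for some known $e=(z,o)$, play the greedy policy for the alarm $\hat p_e\mathbf 1_z$ alone.
> 4. Otherwise play $\hat\pi$.
> 5. Race each edge with the clock of the copy that returned $\perp$, and give that copy the label. If there is no such copy, use the clock $\hat q_e$ and discard the label.

In step 2, the agent computes $\beta$ using the guarantee $q_e\le\hat q_e$ for unknown edges.

**Theorem 3.2 (PAC bound for Race-KWIK).** For $\epsilon,\delta\in(0,1)$, Race-KWIK plays deterministic Markov policies and, with probability at least $1-\delta$, makes at most

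$$\tilde O\Big(\mathrm{poly}(S,A)\,\frac{d^5\ln H}{\epsilon^2}\Big)$$

mistakes.

*Proof.* Suppose all copies meet their guarantees. Then (2) holds, since each clock either equals $\hat q_e$ or satisfies $\lambda_e\ge q_e\ge\hat q_e/2$.

In step 4, (C1) and (C2) hold, so there is no mistake by Lemma 2.4. By the last part of Lemma 2.3, the policy of step 2 has $\Psi^\pi_{M'}(\beta)\ge\alpha/2$. Likewise, the policy of step 3 has $\mathcal E^\pi\ge108S\alpha/(2K)=\alpha/(6m)$. Every mistake is therefore informative.

A label given to a copy of accuracy $\Delta<\eta$ adds at most $4\Delta^2$ to $\Lambda$. A label given to a coarsest copy adds $1$, and a discarded label adds nothing. Theorem 3.1 gives $\Lambda=\tilde O(m\eta^{-2}d^5\ln H)$. Lemma 2.5 completes the proof, with $\mathrm{poly}(S,A)=S^{24}A^{11}$. ∎

### 3.1 Lower Bound

**Theorem 3.3 (Lower bound for deterministic policies).** Let $S\ge4$, $A\ge2$, $d\ge2$, $\epsilon\le10^{-3}$, $\delta\le1/4$ and $H\ge(16S/\epsilon)^2$. Then

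$$N_{\rm det}=\Omega\Big(\frac{dSA}{\epsilon^2}\,\ln H\,\ln\frac1\delta\Big).$$

**The hard instances.** The states are the initial state $0$, a chain $1,\dots,n$ with $n=S-3$, and absorbing states $+$ and $-$. The reward is $1$ at $+$ and $0$ elsewhere. All base MDPs share the following transitions.

- At state $0$, the *safe* action $a_0$ moves to $+$ with probability $\frac12+7\epsilon$ and to $-$ otherwise. Every other action *enters* the chain at state $1$.
- At a chain state $s$, action $a_0$ moves to $\min\{s+1,n\}$.

We call the other $n(A-1)$ state-action pairs in the chain *arms*. In base MDP $d$, every arm moves to $+$ or $-$ with probability $\frac12$ each. In base MDP $i<d$, arm $z$ moves to $+$ with probability $\xi_{i,z}$ and otherwise stays in place. The *null* instance has $\xi=0$.

Let $L=\lfloor\log_8(\epsilon H/2)\rfloor$, so that $L\ge\log_8\sqrt H\ge5$. For $i<d$ and $1\le j\le L$, the context $c(i,j)$ puts weight $x_j=1/(1+8^j)$ on base MDP $d$ and the rest on base MDP $i$.

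Let $\rho_0=48\epsilon$. To *plant* $(i,z,J)$ means to set $\xi_{i,z}=\rho_08^{-J}$ and leave the other arms of base MDP $i$ at zero. Under $c(i,j)$, arm $z$ then moves to $+$, moves to $-$, or stays, with probabilities

$$\Big(\frac{x_j}2+\rho x_j,\ \ \frac{x_j}2,\ \ 1-x_j-\rho x_j\Big),\qquad\rho=\rho_08^{j-J}.\tag{3}$$

Unplanted arms have $\rho=0$.

**Claim 3.4.** Consider the context $c(i,j)$.

(a) If nothing is planted in base MDP $i$, or if $j<J$, then entering with probability at least $\frac12$ is a mistake.

(b) If $j=J$, then playing safe with probability at least $\frac12$ is a mistake.

(c) For $j\le J$, the KL divergence between the planted and unplanted laws (3), in either direction, is at most $3\rho_0^2\,64^{j-J}x_j$. An entering episode has at most $1/x_j$ arm pulls in expectation.

*Proof.* The safe action has value in $[\frac12+6\epsilon,\frac12+7\epsilon]$. Given that a pull leads to absorption, it leads to $+$ with probability $\frac12+\frac{\rho}{2(1+\rho)}$.

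In case (a), every arm has $\rho\le6\epsilon$, so entering has value at most $\frac12+3\epsilon$.

In case (b), walk to $z$ and keep pulling it. The expected time to absorption is at most $n+1+8^L\le\epsilon H$, so the value is at least $\frac12+12\epsilon-\epsilon$.

In both cases the wrong first action loses at least $3\epsilon$, which proves (a) and (b).

For (c), the $\chi^2$ bound on KL gives $2\rho^2x_j+\rho^2x_j^2/(1-2x_j)\le3\rho^2x_j$. Each pull leads to absorption with probability at least $x_j$. ∎

*Proof of Theorem 3.3.* Take an algorithm with mistake bound $N$. Present the contexts $c(i,j)$ in lexicographic order, each for a block of $2N+1$ episodes.

Let $w(i,j,z)$ be $x_j$ times the expected number, under the null instance, of pulls of $z$ that occur in block $(i,j)$ and within the first $N$ entering episodes of the run. By Claim 3.4(c), $\sum_{i,j,z}w(i,j,z)\le N$.

Fix $(i,z,J)$, and let $G$ be the event that the algorithm chooses to enter at least $N+1$ times by the end of block $(i,J)$. Under the null instance every entry is a mistake, so $G$ has probability at most $\delta$. If only $(i,z,J)$ is planted, every safe episode of block $(i,J)$ is a mistake, so $G$ has probability at least $1-\delta$.

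Stop the history when the $(N+1)$-st entering policy is chosen or block $(i,J)$ ends, whichever comes first. The stopped history determines $G$. The chain rule and data processing for KL divergence give

$$\frac14\ln\frac1\delta\le(1-2\delta)\ln\frac{1-\delta}{\delta}\le3\rho_0^2\sum_{j\le J}64^{j-J}w(i,j,z).$$

Summing over all $(i,z,J)$ yields $\frac14(d-1)n(A-1)L\ln\frac1\delta\le4\rho_0^2N$. ∎

## 4 Race-Forecast: Randomized Policies

With randomized policies, the agent need not know which estimates are accurate. It is enough that their total error is small.

**The forecaster.** Let $\mathcal G$ consist of the vectors in $[\nu,1]^d$ whose coordinates are integer powers of $\exp(-\zeta/4)$. Then

$$\ln|\mathcal G|\le d\ln\Big(1+\frac4\zeta\ln\frac1\nu\Big)=\tilde O(d\ln\ln H).$$

For each edge, keep a distribution $w$ on $\mathcal G$, initially uniform. Let

$$\phi(y)=\tfrac18\,\mathrm{sign}(y)\min\{1,(|y|-\zeta/4)_+\}.$$

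Given $c$, choose $\hat q\in[\nu,1]$ so that the *bets* $B_g=\phi(\ln(c^\top g/\hat q))$ satisfy $\sum_gw_gB_g=0$. The intermediate value theorem provides such a $\hat q$. Race the edge with clock $\hat q$. If the race closes, multiply each $w_g$ by $1+B_g(2Y-1)$. The weights still sum to one.

In the analysis we take $\Delta_e=\min\{1,|\ln(q_e/\hat q_e)|\}$, so (2) always holds.

**Lemma 4.1 (Forecasting error).** With probability at least $1-\delta/2$, we have $\Lambda\le128\,m\ln(2m|\mathcal G|/\delta)$.

The policy $\sigma$ played by the algorithm depends only on $\hat q$.

> **Algorithm 2: Race-Forecast, one episode**
>
> 1. Obtain $\hat q$ from the forecasters.
> 2. For each $z$ with $\hat\Psi(\mathbf 1_z)\ge\alpha$, let $\kappa_z$ be the least number with $\hat\Psi(\kappa_z\mathbf 1_z)\ge\alpha$. Let $\pi_z$ be greedy for that alarm alone, and give it weight $\alpha$.
> 3. For each $e$ with $f_e(1/2)\ge\alpha$:
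>    - Let $b_e$ be the least solution of $f_e(b_e)=\alpha$.
>    - Choose $b=b_e(1+j/k)$, with $0\le j<k$, such that $f_e(b+b_e/k)\le2f_e(b)$. Put $F_e=f_e(b)$.
>    - Let $\pi_e$ be greedy for the objective defining $f_e(b)$, simulating the alarm with its own coins. Give it weight $\alpha/(2mkF_e)$.
> 4. Give the remaining weight to $\hat\pi$. Play the resulting mixture $\sigma$ and update the forecasters.

The index $j$ exists, since otherwise $f_e(2b_e)>2^k\alpha\ge1$. Because $F_e\ge\alpha$, the weights in steps 2 and 3 sum to less than one.

**Lemma 4.2 (Implicit explore or exploit).** The mixture $\sigma$ is either informative or $\epsilon$-optimal in $M$.

Both lemmas are proved in Appendix C.

**Theorem 4.3 (PAC bound for Race-Forecast).** For $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, Race-Forecast makes at most

$$\tilde O\Big(\mathrm{poly}(S,A)\,\frac{d\ln\ln H}{\epsilon^2}\Big)$$

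mistakes.

*Proof.* Lemmas 2.5, 4.1 and 4.2 bound the number of mistakes by $O\big(m\gamma^{-2}\ln(2m|\mathcal G|/\delta)\big)$. This is the stated bound with $\mathrm{poly}(S,A)=S^{18}A^9$. ∎

### 4.1 Lower Bound

**Theorem 4.4 (Lower bound for randomized policies).** Under the assumptions of Theorem 3.3,

$$N_{\rm rand}=\Omega\Big(\frac{d\ln\ln H}{\epsilon^2}\Big).$$

*Proof.* Use the construction of Section 3.1. Fix one arm $z$ and plant $(i,z,J_i)$ for every $i<d$, with the $J_i$ independent and uniform on $\{1,\dots,L\}$. Present the contexts in lexicographic order, in blocks of length

$$T=\Big\lfloor\frac{\ln L}{64\rho_0^2}\Big\rfloor\ge1.$$

Call a block *bold* if, in at least half of its episodes, the policy enters with probability at least $\frac12$. Fix $i$, and let $G_J$ be the event that $(i,J)$ is the first bold block among $(i,1),\dots,(i,L)$. Say that *phase $i$ fails* if $G_{J_i}$ does not occur. In that case either an earlier block of the phase is bold or block $(i,J_i)$ is not. By Claim 3.4, the phase then contains at least $T/2$ mistakes.

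Condition on the indices other than $J_i$. Let $P_J$ be the law of the run when $J_i=J$, and $P_0$ the law when nothing is planted in base MDP $i$. The event $G_J$ is decided by the end of block $(i,J)$. Writing $\mathrm{kl}$ for binary relative entropy, Claim 3.4(c) gives

$$\mathrm{kl}\big(P_J(G_J),P_0(G_J)\big)\le3\rho_0^2T\sum_{j\le J}64^{j-J}\le\frac{\ln L}{16}.$$

The events $G_J$ are disjoint, so the average of $P_0(G_J)$ is at most $1/L$. By convexity and the inequality $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$,

$$\frac1L\sum_JP_J(G_J)\le\frac1{16}+\frac{\ln2}{\ln L}\le\frac12.$$

Each phase therefore fails with probability at least $\frac12$. It follows that at least a quarter of the phases fail with probability at least $\frac13>\delta$. The same holds for some fixed choice of the $J_i$, so $N_{\rm rand}\ge(d-1)T/8$. ∎

## 5 Related work

**Linear CMDPs.** The model and criterion are those of Modi et al. (2018). Abbasi-Yadkori and Neu (2014), Dann et al. (2019) and Modi and Tewari (2020) give regret or certificate bounds that are polynomial in $H$. The last paper also gives a mistake bound which, in our normalization, scales as $H^3/\epsilon^2$ and grows with the number of episodes. Its regret lower bound does not grow with $H$ after normalization, and we know of no earlier lower bound for this model that does. These upper bounds have better powers of $S$ and $A$ than ours.

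**Horizon-free RL.** Jiang and Agarwal (2018) asked whether long horizons force more episodes. For tabular MDPs, Wang et al. (2020) reduced the dependence to polylogarithmic, and Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026) removed it. Chen (2026) separates tabular regret from contextual bandit regret, using instances with $S\ge H^8$. A linear CMDP can be viewed as a linear mixture MDP with the context in the state. The horizon-free regret bounds for that class (Zhou and Gu, 2022) retain powers of $\ln H$.

**Perturbation bounds.** Zhang et al. (2022) prove that the values of stationary policies are stable under relative changes to the transitions. The potential in our proof of Lemma 2.3 is due to Zhou et al. (2026), who use it to bound the total deviation of optimal values. We apply it under perturbed dynamics and charge the error edge by edge.

**Other borrowed ideas.** Our hard instances use the absorbing states of Dann and Brunskill (2015) and slow transitions like those of Jaksch et al. (2010). Their one-sided feedback is that of apple tasting (Helmbold et al., 2000). Theorem 4.4 reflects the trade-off between delay and false alarms in change detection (Lorden, 1971).

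Algorithm 1 follows the explore-or-exploit scheme of Kearns and Singh (2002). The weights in Algorithm 2 are a form of inverse gap weighting (Abe and Long, 1999; Foster et al., 2021), and its forecaster is a form of defensive forecasting (Vovk et al., 2005). Appendix B combines the estimator of Filippi et al. (2010) with pairwise tests in the spirit of Diuk et al. (2009).

## 6 Conclusion

The factor $H^4$ in the PAC bound for linear combinations of MDPs can be reduced to $\ln H$ with deterministic policies and to $\ln\ln H$ with randomized policies, and no further. Two base MDPs already rule out the horizon-independent guarantees available for one.

The optimal powers of $S$ and $A$ remain open, as does the optimal power of $d$ for deterministic policies. We have not addressed computation: the forecaster enumerates a grid of size exponential in $d$.

## Appendix A. Proofs from Section 2

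We repeatedly use Ville's inequality: a nonnegative supermartingale started at $x$ ever exceeds $x/\delta$ with probability at most $\delta$. Within an episode, $\mathcal F_h$ denotes the history up to and including the action at step $h$.

**Lemma A.1 (Comparing hazards).** Let $E_h$ and $F^j_h$ be events decided at step $h$. Suppose that, until one of them first occurs,

$$\mathbb P(E_h\mid\mathcal F_h)\le\xi+\sum_jC_j\,\mathbb P(F^j_h\mid\mathcal F_h).$$

Then $\mathbb P(\bigcup_hE_h)\le H\xi+\sum_j(C_j+1)\,\mathbb P(\bigcup_hF^j_h)$.

*Proof.* Let $h^*$ be the first step at which any of the events occurs. Multiply the hypothesis by $\mathbb I[h^*\ge h]$, take expectations and sum over $h$. This gives $\mathbb P(E_{h^*})\le H\xi+\sum_jC_j\mathbb P(F^j_{h^*})$. If some $E_h$ occurs, then $E_{h^*}$ or some $F^j_{h^*}$ occurs. ∎

**Lemma A.2 (Coupling).** Let $D^\pi=3\min\{\Psi^\pi_M(\beta),\Psi^\pi_{M'}(\beta)\}+\gamma^2$. Then $|V^\pi_M-V^\pi_{M'}|\le D^\pi$, and $|\Psi^\pi_M(\kappa)-\Psi^\pi_{M'}(\kappa)|\le D^\pi$ for every $\kappa$.

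*Proof.* Fix $z$. Let $p$ be the true transition vector and $q'$ the unnormalized vector defining $M'$. Normalizing $q'$ moves it by $|\,\|q'\|_1-1|\le\|q'-p\|_1$ in $\ell_1$. So the two transition laws differ in total variation by at most $\min\{1,\|q'-p\|_1\}\le S\nu+\beta(z)$.

Couple the two runs step by step, with the same coins for the policy. By Lemma A.1, they separate with probability at most $HS\nu+2\Psi^\pi(\beta)$, where $\Psi^\pi$ may be taken in either model.

The mean rewards at $z$ differ by at most $\nu+\beta(z)$. Along any trajectory,

$$\frac1H\sum_h\beta(z_h)\le\max_h\beta(z_h)\le1-\prod_h(1-\beta(z_h)).$$

Rewards therefore add at most $\nu+\Psi^\pi(\beta)$ to the difference in values. Finally, $HS\nu+\nu\le\gamma^2$. ∎

### A.1 Proof of Lemma 2.3

Let $y_h$ be the state together with the flag, so that there are $2S$ extended states. In $\hat M$, the objective is the expected sum of the rewards

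$$\hat R_h=\frac{b_0}H\,\hat q_{(z_h,\mathsf r)}+b\,\kappa(z_h)\,\mathbb I[\text{no earlier ring}].$$

Let $W_h$ be the optimal value functions, with $W_H=0$. They take values in $[0,2]$. Since the extended MDP is time-homogeneous with nonnegative rewards, $W_h\ge W_{h+1}$.

Run $\pi$ in $M'$. Let $\mu_h$ be the mean of $W_{h+1}(y_{h+1})$ given $(y_h,a_h)$ *under the kernel of $\hat M$*, and put $X_h=W_{h+1}(y_{h+1})-\mu_h$. Bellman's equation gives $W_h(y_h)\ge\hat R_h+\mu_h$. Hence

$$\sum_h\hat R_h\le\hat J+\sum_hX_h,\tag{4}$$

with equality for the greedy policy.

**Drift.** Let $e_h$ be the transition edge used at step $h$. Put $\Delta'_e=\Delta_e$ for known edges and $\Delta'_e=0$ otherwise. Reweighting the kernel of $M'$ by $\hat q_e/q'_e$ gives a multiple of the kernel of $\hat M$, so $\mathbb E[(\hat q_{e_h}/q'_{e_h})X_h\mid\mathcal F_h]=0$. Since $|1-\hat q_e/q'_e|\le2\Delta'_e$,

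$$\big|\mathbb E[X_h\mid\mathcal F_h]\big|\le2\,\mathbb E\big[\Delta'_{e_h}|X_h|\,\big|\,\mathcal F_h\big]\le2\eta\,\mathbb E\big[|X_h|\,\big|\,\mathcal F_h\big].\tag{5}$$

**Total deviation.** Let $\varphi_h(x)=\sum_y\min\{x,W_h(y)\}$ and $\Phi_h=\varphi_h(W_h(y_h))$. The function $\varphi_h$ is concave and nondecreasing, and its slope drops by at least $1$ at $v=W_h(y_h)$. So for some $\mathcal F_h$-measurable $\ell\in[\frac12,2S]$,

$$\varphi_{h+1}(x)\le\varphi_h(x)\le\Phi_h+\ell(x-v)-\tfrac12|x-v|.$$

Take $x=W_{h+1}(y_{h+1})$. Then $x-v=X_h-(v-\mu_h)$ with $v-\mu_h\ge0$. Since $\ell\ge\frac12$, we obtain

$$\Phi_{h+1}\le\Phi_h+\ell X_h-\tfrac12|X_h|.$$

By (5) and $4S\eta\le\frac14$, the expected drop in $\Phi$ is at least $\frac14\mathbb E[|X_h|\mid\mathcal F_h]$. Therefore

$$\mathbb E\Big[\sum_{j\ge h}|X_j|\,\Big|\,\mathcal F_h\Big]\le4\Phi_h\le8S\,W_h(y_h).\tag{6}$$

**The multiplicative bound.** By (5) and (6), $|\mathbb E\sum_hX_h|\le16S\eta\hat J\le\hat J/2$. If $b_0=0$, then $J^\pi_{M'}=\mathbb E\sum_h\hat R_h$, and (4) gives the last statement of the lemma.

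**The additive bound.** Apply (6) just after the first use of a transition edge $e$. Since $|X_h|\le2$,

$$\mathbb E\sum_h\mathbb I[e_h=e]\,|X_h|\le(2+16S)\,\mathbb P(e\text{ is used}).$$

The transition probability of $e$ in $M'$ is at most $\exp(2\eta)\hat p_e\le2\hat p_e$. Lemma A.1 thus gives $\mathbb P(e\text{ is used})\le3\psi^\pi_e$. By (5), $|\mathbb E\sum_hX_h|$ is at most the part of $\mathcal E^\pi$ that comes from transition edges.

It remains to replace the rewards of $\hat M$ by those of $M'$. A reward edge $e=(z,\mathsf r)$ changes the objective by at most $2\Delta'_e\hat q_e\,\mathbb P(z\text{ is visited})\le2\Delta'_e\psi^\pi_e$. The rest of $\mathcal E^\pi$ covers these terms. ∎

### A.2 Proof of Lemma 2.4

Fix $\pi$, and let $e$ maximize $\Delta_e\psi_e^\pi$ among known edges. Then $K\Delta_e\psi^\pi_e\ge3\mathcal E^\pi$. Apply Lemma 2.3 to the objective defining $f_e(K\Delta_e)$, and use (C2):

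$$V^\pi_{M'}+3\mathcal E^\pi\le\hat V+\alpha+\mathcal E^\pi.$$

If no edge is known, this holds because $M'=\hat M$. It follows that $V^*_{M'}\le\hat V+\alpha$.

Lemma 2.3 also gives $V^{\hat\pi}_{M'}\ge\hat V-\mathcal E^{\hat\pi}$. Together with the display, this yields $\mathcal E^{\hat\pi}\le\alpha$, and so $V^{\hat\pi}_{M'}\ge\hat V-\alpha$.

By (C1), the multiplicative part of Lemma 2.3 and a union bound over $z$, every policy has $\Psi^\pi_{M'}(\beta)\le\frac32SA\alpha$. Hence $D^\pi\le5SA\alpha$. Lemma A.2 now gives $V^*_M\le\hat V+6SA\alpha$ and $V^{\hat\pi}_M\ge\hat V-6SA\alpha$. ∎

### A.3 Proof of Lemma 2.5

Let $\omega_e$ be the probability that the race on $e$ closes when $\pi$ is run in $M$. We first show that an informative policy has $\sum_e\Delta_e^2\omega_e>\gamma^2$.

Suppose instead that $\sum_e\Delta_e^2\omega_e\le\gamma^2$. Then $\Delta_e\omega_e\le\gamma$ for every $e$, and $\sum_{e\text{ unknown}}\omega_e\le\gamma^2/\eta^2$. By (2), an open race closes at each visit with probability at least $\frac12\max\{q_e,\hat q_e\}$. Lemmas A.1 and A.2 give

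$$\Psi^\pi_M(\beta)\le\frac{3\gamma^2}{\eta^2},\qquad D^\pi\le\frac{10\gamma^2}{\eta^2},\qquad\Psi^\pi_{M'}(\beta)\le\frac{13\gamma^2}{\eta^2}<\frac{\alpha^2}2.$$

Next, every edge $e$ at $z$ satisfies $\hat p_e\le4\hat q_e+2\beta(z)$. This is clear for reward edges, and also when the transition estimates at $z$ sum to at least $\frac14$. Otherwise, the known transition edges at $z$ have total $q$-weight at most $\frac12$, which forces $\beta(z)\ge\frac12$.

By Lemmas A.1 and A.2 again,

$$\psi^\pi_e\le9\omega_e+\frac{5\gamma^2}{\eta^2}+D^\pi\le9\omega_e+\frac{15\gamma^2}{\eta^2}.$$

Since $\gamma\le\eta$, every known edge has $\Delta_e\psi^\pi_e\le24\gamma$. Thus $\mathcal E^\pi\le2592Sm\gamma<\alpha/(26m^2k)$, and $\pi$ is not informative.

Now let $\Lambda_t\in[0,m]$ be the contribution of episode $t$ to $\Lambda$, and let $\bar\Lambda_t$ be its mean given the past, the context and the policy. If (2) holds and the policy is informative, then $\bar\Lambda_t\ge\gamma^2-m\zeta^2=\gamma^2/2$.

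Any $X\in[0,1]$ satisfies $\mathbb E\exp(-X)\le\exp(-\mathbb EX/2)$. Applying this to $\Lambda_t/m$, Ville's inequality gives $\sum_t\bar\Lambda_t\le2\Lambda+2m\ln(2/\delta)$ with probability at least $1-\delta/2$. ∎

## Appendix B. Proof of Theorem 3.1

**Rescaling.** The procedure keeps a vector $u$, initially all ones, which is meant to satisfy $u\ge\theta$. Given $c$, put

$$\lambda=c^\top u,\qquad x_i=\frac{c_iu_i}{\lambda},\qquad\vartheta_i=\frac{\theta_i}{u_i},\qquad f=\frac{c^\top\theta}{\lambda}=x^\top\vartheta.$$

By (1), a label has mean $\chi(f)$, where $\chi(f)=f/(1+f)$. The slope of $\chi$ on $[0,1]$ lies in $[\frac14,1]$. In the martingale arguments below, we reveal first whether the race closes and then its label.

Set $\tau=\Delta/(112d)$ and $R=C\sqrt{d\ln(d/\tau\delta)}$, where $C$ is a large absolute constant.

**The committee.** There are $d+1$ slots for regressors, which we call *members*. Initially, slot $0$ holds one member. Whenever $u_i$ is halved, a new member replaces any occupant of slot $i$.

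A member sees the vector $\bar x$ obtained from $x$ by zeroing the coordinates halved since its birth. It stores its own samples $(\bar x_s,Y_s)$ and the matrix $\Sigma=I+\sum_s\bar x_s\bar x_s^\top$. It *abstains* if $\|\bar x\|_{\Sigma^{-1}}>\tau/R$. Otherwise it predicts $\bar x^\top\hat\vartheta$, where

$$\hat\vartheta\in\arg\min_{v\in[0,1]^d}\Big\|\sum_s\big(Y_s-\chi(\bar x_s^\top v)\big)\bar x_s\Big\|_{\Sigma^{-1}}.\tag{7}$$

A member stores a sample only when it abstains. Each such sample multiplies $\det\Sigma$ by more than $1+\tau^2/R^2$, while $\det\Sigma\le(1+t)^d$ after $t$ samples. So it stores at most $N_0=O\big(dR^2\tau^{-2}\ln(dR/\tau)\big)$ samples. Taking $N_0\ge\tau^{-2}$, define

$$\xi=N_0^{-1/2},\qquad n_0=d\log_2\frac1\nu,\qquad n_1=1+d\Big\lceil\log_2\frac1\xi\Big\rceil,\qquad\delta'=\frac{\delta}{2n_1}.$$

Each member is born with capital $W=d+(d/\tau)\ln(1/\delta')$. It is expelled if its capital falls below $d$.

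**Answering a query.** Use the first rule that applies, and return the current $\lambda$ with the answer.

1. If some member abstains, return $\perp$. Give any label to the abstaining members.
2. If two predictions differ by more than $12\tau$, return $\perp$. Any label triggers a *duel*: for each pair of predictions with $f_j-f_l>6\tau$, member $l$ pays member $j$ the amount $Y-\chi\big(\frac{f_j+f_l}2\big)$, which may be negative.
3. Let $\tilde f$ be any member's prediction. If $\tilde f\ge1/(4d)$, return $\tilde q=\tilde f\lambda$.
4. Otherwise halve $u_i$ for some $i$ with $x_i\ge1/d$, and process the query again.

If the committee becomes empty or more than $n_0$ halvings occur, the procedure answers arbitrarily from then on.

**Leaders.** We analyze the run for as long as $u\ge\theta$ holds. During this time there are at most $n_0$ halvings.

Call a halving of $u_i$ *late* if $\vartheta_i>\xi$ afterwards. The *leader* is the member born at the most recent late halving, or the initial member if there has been none. There are at most $n_1$ leaders, and each leads from its birth. A leader's slot is overwritten only by a new leader, since all halvings of a coordinate after a late one are late.

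Let $\vartheta^\circ$ be the value of $\vartheta$ at a leader's birth. While it leads, each coordinate it ignores has $\vartheta_i\le\xi$, and the other coordinates are unchanged. Hence $|f-\bar x^\top\vartheta^\circ|\le\xi$.

**A leader is accurate.** We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $\bar x_s$ and conditionally centred noise $\varepsilon_s$ of range at most $1$, it states that with probability at least $1-\delta'$, at all times,

$$\Big\|\sum_s\varepsilon_s\bar x_s\Big\|^2_{\Sigma^{-1}}\le\frac12\ln\frac{\sqrt{\det\Sigma}}{\delta'}.$$

The biases, each at most $\xi$, add at most $\xi\sqrt{N_0}=1$ to the norm. So the norm in (7) at $v=\vartheta^\circ$ is at most

$$R_0=1+\sqrt{d\ln(1+N_0)+\ln(1/\delta')}.$$

The same bound holds at $\hat\vartheta$. For $v=\hat\vartheta-\vartheta^\circ$, the slope bound and Cauchy–Schwarz give

$$\frac14\sum_s(\bar x_s^\top v)^2\le v^\top\sum_s\big(\chi(\bar x_s^\top\hat\vartheta)-\chi(\bar x_s^\top\vartheta^\circ)\big)\bar x_s\le2R_0\|v\|_\Sigma.$$

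Thus $\|v\|_\Sigma^2\le d+8R_0\|v\|_\Sigma$, and so $\|v\|_\Sigma\le\sqrt d+8R_0\le R$ for $C$ large enough. Every prediction of the leader is therefore within $\tau+\xi\le2\tau$ of $f$.

**A leader survives.** In a duel, the leader has $n$ opponents, where $1\le n\le d$. Each relevant midpoint is more than $3\tau$ from the leader's prediction. So $f$ lies on the leader's side of the midpoint, at distance at least $\tau$. The leader's gain $G$ thus has mean at least $n\tau/4$ and range at most $n$.

Hoeffding's lemma gives $\mathbb E\exp(-\tau G/d)\le\exp(-\tau^2/(8d))$. By Ville's inequality, with probability at least $1-\delta'$, the leader's capital after $t$ duels is at least $d+\tau t/8$ for every $t$. In particular, it is not expelled.

**Correctness.** With probability at least $1-2n_1\delta'=1-\delta$, all leaders are accurate and survive while they lead. In rules 3 and 4 we then have $|\tilde f-f|\le14\tau=\Delta/(8d)$.

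In rule 3, this gives $|f/\tilde f-1|\le\Delta/2$, so the estimate has the required accuracy. In rule 4, it gives $f\le1/(2d)$, so $\vartheta_i\le f/x_i\le\frac12$. Every halving therefore preserves $u\ge\theta$, and the analysis covers the whole run.

**Counting labels.** Rule 1 uses at most $(n_0+1)N_0$ labels.

A duel changes any member's capital by at most $d$, so no capital becomes negative. Payments conserve the total, so no member ever holds more than $(n_0+1)W$. Each leader therefore leads during at most $8(n_0+1)W/\tau$ duels.

The total number of labels is at most

$$(n_0+1)\Big(N_0+\frac{8n_1W}{\tau}\Big)\le\frac{d^5}{\Delta^2}\ln\frac1\nu\cdot\mathrm{polylog}\frac{d}{\Delta\delta}.\qquad∎$$

## Appendix C. Proofs from Section 4

### C.1 Proof of Lemma 4.1

Fix an edge, and round $\theta$ up coordinatewise to $g\in\mathcal G$. Then $0\le\ln(c^\top g/q)\le\zeta/4$ for every context.

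Write $y=\ln(q/\hat q)$ and $\Delta=\min\{1,|y|\}$. The bet $B=B_g$ is zero or has the sign of $y$, and $|B|\le\Delta/8$. If $\Delta>\zeta$, then also $|B|\ge\Delta/16$.

Condition on the past and on the race closing. By (1), $Z=2Y-1$ has mean $\tanh(y/2)$, whose absolute value is at least $\Delta/4$. Hence

$$\mathbb E\frac1{1+BZ}=\frac{1-B\,\mathbb EZ}{1-B^2}\le\frac{1-|B|\Delta/4}{1-|B|\Delta/8}\le1-\frac{|B|\Delta}8\le\exp\Big(-\frac{\Delta^2\,\mathbb I[\Delta>\zeta]}{128}\Big).$$

Let $\Lambda^e$ be this edge's running contribution to $\Lambda$. Then $w_g^{-1}\exp(\Lambda^e/128)$ is a supermartingale started at $|\mathcal G|$. Since $w_g\le1$, Ville's inequality gives $\Lambda^e\le128\ln(2m|\mathcal G|/\delta)$ at all times, with probability at least $1-\delta/(2m)$. A union bound over edges completes the proof. ∎

### C.2 Proof of Lemma 4.2

Consider a policy $\pi_e$ with its bonus $b\le2b_e$. Write $v=V^{\pi_e}_{M'}-\hat V$ and $\mathcal E=\mathcal E^{\pi_e}$. Let $\psi$ be the probability in $M'$ that the alarm watched by $\pi_e$ rings. Lemma A.1 gives $\psi\le2\psi_e^{\pi_e}$.

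Apply Lemma 2.3 with the bonuses $b$, $0$ and $b+b_e/k$:

$$v+b\psi\ge F_e-\mathcal E,\qquad v\le\mathcal E,\qquad v+(b+b_e/k)\psi\le2F_e+\mathcal E.$$

The first two inequalities bound $b\psi$ from below. The first and third give $b\psi\le2k(F_e+2\mathcal E)$, which we substitute into the first. We obtain

$$b\psi\ge F_e-2\mathcal E,\qquad v\ge-2kF_e-5k\mathcal E.\tag{8}$$

Now suppose that $\sigma$ is not informative. Both $\Psi^\sigma_{M'}(\beta)$ and $\mathcal E^\sigma$ are linear in the mixture weights.

**(C1) holds.** If it failed at $z$, then $\kappa_z$ would be defined and at most $\beta(z)$. Lemma 2.3 would give $\Psi^{\pi_z}_{M'}(\beta)\ge\alpha/2$. Then $\Psi^\sigma_{M'}(\beta)\ge\alpha^2/2$, a contradiction.

**(C2) holds.** Suppose it failed at a known edge $e$. Since $K\Delta_e\le\frac12$, the policy $\pi_e$ would be defined, with $K\Delta_e\ge b_e\ge b/2$. By (8),

$$\mathcal E\ge\frac{K\Delta_e\psi_e^{\pi_e}}{3m}\ge\frac{b\psi}{12m}\ge\frac{F_e-2\mathcal E}{12m}.$$

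Thus $\mathcal E\ge F_e/(13m)$. Multiplying by the weight of $\pi_e$ gives $\mathcal E^\sigma\ge\alpha/(26m^2k)$, again a contradiction.

**The value of $\sigma$.** The policies $\pi_z$ have total weight at most $SA\alpha$. Use (8) for each $\pi_e$ and Lemma 2.3 for $\hat\pi$:

$$V^\sigma_{M'}\ge\hat V-SA\alpha-\sum_e\frac{\alpha}{2mkF_e}\,2kF_e-5k\mathcal E^\sigma\ge\hat V-3SA\alpha.$$

Lemma 2.4 then gives $V^\sigma_M\ge\hat V-8SA\alpha\ge V^*_M-14SA\alpha=V^*_M-\epsilon$. ∎
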